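\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dv}{div}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}:}

\begin{document}

\title{Generic Noise and Temporal Memory Identify Static and Dynamic Factors for Coupling Flows of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Generic Static-Dynamic Identifiability}
\institute{}
\maketitle

\begin{abstract}
This paper studies when unlabeled videos determine both their static content and the exogenous noise that drives their motion, if the content may influence the motion. Simon, Frossard and De Vleeschouwer proposed to learn a time-invariant static code and a dynamic code independent of it. These conditions alone do not give the dynamic code the same meaning for different contents. We prove that they do for conditional coupling flows, as soon as the noise densities are generic and the dynamics depend on the past at a dense set of frames. The flows may have any depth and arbitrary smooth conditioners. The generator, the encoder and the prior are nonparametric, two frames are enough, and no auxiliary variable or independence between noise coordinates is used. For time-homogeneous dynamics in dimension at least three with all coordinates moving, the condition on the past is also necessary. The restriction on the flows is sharp: a conditioner may read all moving coordinates but one, and identification fails for every noise law if it may read them all.
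\end{abstract}

\section{Introduction}

Sequential disentanglement aims to describe a video by one code for what stays fixed, such as an identity, and one code for what changes, such as a gesture \cite{li}. Its standard application is to replay the motion of one video with the content of another \cite{simon,stady}. For this to be correct, a given value of the dynamic code must stand for the same motion whatever the content.

Simon, Frossard and De Vleeschouwer \cite{simon} made this goal precise for a static factor $s$ that causally influences the dynamics. The static code should be an invertible function of $s$, and the dynamic code an invertible function of the exogenous noise alone. They proposed to reach this goal with an invariance condition, an independence condition and a conditional normalizing flow.

These conditions leave an ambiguity. The noise can be moved by a transformation that preserves its law and depends on $s$. The video distribution and both conditions are unaffected, but the swapped videos change. In dimension two or more, every smooth positive density has an infinite-dimensional family of such transformations.

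We show that temporal dependence removes the ambiguity for generic noise densities. One frame can be reached from many histories, each time with a different noise value. The encoder sees only the frame, so it must treat all these noise values with the same function. The flow does see the history, but its free functions each miss a variable, and this leaves it too few degrees of freedom to compensate. Making the count exact gives identification of both factors, for flows of all depths at once.

\section{Background}

\subsection{Conditional Disentanglement}

In \cite{simon}, a frame is $x_t=g(s,d_t)$ for a diffeomorphism $g$. At each step a random subset of the coordinates of $d_t$ moves, driven by exogenous noise $\epsilon_t$. Proposition~1 of that paper concerns a static code $f$ that is invariant and maximizes $I(f,s)$. Proposition~2 concerns a dynamic code $\lambda_{1:T}$ that completes $f$ to an invertible representation and minimizes $I(f,\lambda_{1:T})$. Proposition~3 asserts that a shuffled evidence lower bound (ELBO) enforces both criteria, and therefore identifies $s$ and $\epsilon_{1:T}$. Three points are left open.
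\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item Propositions 1 and 2 are statements about the distributions of the codes. Their conditions do not imply the pointwise identification asserted in Proposition~3, as our Prop.~\ref{p:width} shows.
\item The static criterion refers to the unobserved factor $s$.
\item No condition is given that separates identifiable dynamics from non-identifiable ones.
\end{enumerate}

\subsection{Other Related Works}

Von K\"ugelgen et al.\ \cite{vk} identify content from paired views. Guarantees that also cover style use independence from the content \cite{lyu} or restrict the generator. Recent results for dependent factors require orthogonality in its Jacobian \cite{timilsina,simon26}.

Nonlinear ICA for time series recovers latent states \cite{yao} and innovations \cite{morioka,hizli}. Closest to our goal, H{\i}zl{\i} et al.\ \cite{hizli} identify the process noise. They assume that its coordinates are independent given an auxiliary variable, that each state coordinate receives a single noise coordinate, and that rank conditions of order twice the dimension hold.

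Identifying exogenous noise is also the central problem of counterfactual inference. It is impossible for unrestricted multivariate mechanisms \cite{nk}, for the same reason as in nonlinear ICA \cite{hp}. Positive results for observed variables use monotone or triangular mechanisms \cite{nas,chen,tan}, optimal transport \cite{ribeiro}, or variation across covariates \cite{nas,braun}. In our setting the states are latent and no ordering of their coordinates is assumed.

The use of generic distributions to obtain causal identifiability is familiar from additive noise models \cite{hoyer}. Our proof combines two classical tools. One is the comparison of Taylor coefficients of functions of $m$ and of $m-1$ variables, which goes back to Hilbert's thirteenth problem \cite{hilbert}. The other is parametric transversality at several points \cite{gg}.

\head{Contributions} We prove pointwise identification of the static factor and of the noise at every time step, including the first frame and steps at which only some coordinates move (Thm.~\ref{t:main}). The result uses none of the independence, orthogonality, monotonicity or rank assumptions above. A single negligible set of noise densities is excluded, and it serves for all generators, encoders, priors, conditioners and depths. We also show that our memory condition is necessary in a broad case, and that neither genericity nor the restriction on conditioners can be dropped.

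\section{Problem Formulation}\label{s:model}

Smooth means $C^\infty$. We write $[n]=\{1,\dots,n\}$, and view $\R^A$ as a coordinate subspace of $\R^n$ for $A\subseteq[n]$. For a map $h(c,e)$, the inverse $h^{-1}(c,\cdot)$ is taken in the last argument.

\head{Video generative model} Let $T\ge2$ and $n,n_s\ge1$. The static factor $s$ has a positive density on a connected open set $\cS\subseteq\R^{n_s}$. The frames are $x_t=g(s,d_t)$, where $g$ is a diffeomorphism from $\cS\times\R^n$ onto a submanifold $\mathcal X\subseteq\R^{n_x}$.

The noise $\epsilon_t=(A_t,e_t)$ consists of a mask $A_t\subseteq[n]$, with $A_1=[n]$, and a vector $e_t\in\R^{A_t}$. The variables $s,\epsilon_1,\dots,\epsilon_T$ are independent. A pair $(t,A)$ is \emph{active} if $A\ne\emptyset$ and $\Pr(A_t=A)>0$. We assume:
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item For active $(t,A)$, the law of $e_t$ given $A_t=A$ has a smooth positive density $p_{t,A}$ on $\R^A$.
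\item The masks that are active at times $t\ge2$ cover $[n]$.
\end{enumerate}
Given the \emph{context} $c_t=(s,d_{<t})$ and $A_t=A$, the next state is
\begin{equation}\label{e:scm}
d_{t,A}=h_{t,A}(c_t,e_t),\qquad d_{t,A^c}=d_{t-1,A^c},
\end{equation}
where $h_{t,A}$ is a conditional flow on $\R^A$, as defined next. This is the process of \cite{simon}, with invertible mechanisms and full support on the moving coordinates. We call it \emph{unmasked} if $A_t=[n]$ always.

\head{Conditional flows} Fix a countable \emph{library} of smooth families $(\Lambda_\theta)_{\theta\in\Theta}$ of diffeomorphisms of Euclidean spaces, each $\Theta$ being open in some $\R^r$. We assume that it contains the family of invertible affine maps in each dimension, and the inverse of each of its families. A \emph{layer} on $\R^m$ with context $c$ is a map of one of the forms
\begin{equation}\label{e:layer}
(x_I,x_J)\mapsto\big(x_I,\Lambda_{\theta(c,x_I)}(x_J)\big),\qquad
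(x_I,x_J)\mapsto\big(\theta(c,x_I),x_J\big).
\end{equation}
Here the ordered lists $I,J$ partition the coordinates, $J\neq\emptyset$, and $I$ may be empty. The \emph{conditioner} $\theta$ is an arbitrary smooth function. In the second form, $\theta(c,\cdot)$ must be a diffeomorphism. A \emph{conditional flow} is a finite composition of layers, and its inverse is again one. Its \emph{architecture} is the list of forms, partitions and library families that it uses. There are countably many architectures.

The affine library already gives all affine coupling and affine autoregressive flows with smooth conditioners \cite{dinh,maf}, a class of universal approximators \cite{teshima}. Moreover, any given smooth invertible mechanism becomes a single layer once it is added to the library, with $I=\emptyset$ and $\theta(c)=c$.

\head{Candidate representations} A \emph{candidate} consists of:
\begin{itemize}[label={$\bullet$},topsep=2pt,itemsep=0pt]
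\item a smooth frame encoder $(f,y):\mathcal X\to\hat\cS\times\R^{n_\lambda}$, with $\hat\cS\subseteq\R^{n_f}$ open;
\item conditional flows $\hat h_{t,B}$ on $\R^B$, for $\emptyset\ne B\subseteq[n_\lambda]$;
\item priors $\nu_1,\dots,\nu_T$ of the same type as the laws of $\epsilon_1,\dots,\epsilon_T$, with $n_\lambda$ in place of $n$. Their positive densities $\nu_{t,B}$ need not be smooth.
\end{itemize}
The dimensions and architectures need not be the true ones. Put $f_t=f(x_t)$, $y_t=y(x_t)$, $B_1=[n_\lambda]$, and $B_t=\{i:y_{t,i}\ne y_{t-1,i}\}$ for $t\ge2$. The dynamic code is
\begin{equation}\label{e:code}
\lambda_t=\Big(B_t,\ \hat h_{t,B_t}^{-1}\big((f_1,y_{<t}),\,y_{t,B_t}\big)\Big),
\end{equation}
with an empty second entry if $B_t=\emptyset$.

\begin{definition}[\cite{simon}]\label{d:id}
A candidate \emph{identifies the factors} if there are injective measurable maps $\mu$ and $a$ such that $f_1=\mu(s)$ and $\lambda_{1:T}=a(\epsilon_{1:T})$ almost surely.
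\end{definition}

\head{Temporal memory} Each mask sequence $(A_2,\dots,A_{t-1})$ of positive probability defines a \emph{history space}
\[
U=\{u\in(\R^n)^{t-1}:\ u_j-u_{j-1}\in\R^{A_j}\text{ for }2\le j<t\}.
\]
For $t=1$ it is a single point. Given these masks, $c_t$ has a positive density on $\cS\times U$. Histories in some $U$, and contexts in some $\cS\times U$, are called \emph{admissible}. Every $U$ contains all constant histories.

Let $\cM_A$ be the set of $(s,z)\in\cS\times\R^n$ with the following property: for some active $(t,A)$ with $t\geq2$, the map
\[
u\mapsto h_{t,A}^{-1}\big((s,u),z_A\big)
\]
is not constant on the admissible histories with $u_{t-1,A^c}=z_{A^c}$. In words, the noise needed to reach $z$ depends on the past. Our condition is
\begin{itemize}[leftmargin=2.6em,topsep=2pt]
\item[(M)] $\cM_A$ is dense in $\cS\times\R^n$ for every $A$ that is minimal for inclusion among the masks active at times $t\ge2$.
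\end{itemize}

\section{Method}

We first give conditions on a candidate that imply Def.~\ref{d:id}. We then give a loss whose minimizers satisfy them.

\subsection{Sufficient Conditions for Disentanglement}

The conditions involve only the candidate and the observed distribution:
\begin{itemize}[leftmargin=3em,topsep=2pt,itemsep=0pt]
\item[(C1)] the encoder $(f,y)$ is an injective immersion;
\item[(C2)] $f_1=\dots=f_T$ almost surely;
\item[(C3)] $f_1,\lambda_1,\dots,\lambda_T$ are independent, and $\lambda_t$ has law $\nu_t$.
\end{itemize}

\head{Static disentanglement} This part needs neither memory nor generic noise.

\begin{proposition}\label{p:static}
Under (C1)--(C3), $f(g(s,z))=\mu(s)$ for an injective immersion $\mu$, and $n_\lambda=n$. Moreover $B_t=\sigma(A_t)$ almost surely, where $\sigma$ is an injective map on masks that preserves sizes and inclusions.
\end{proposition}

App.~\ref{a:static} contains the proof. Invariance keeps the dynamics out of $f$, as in \cite{vk}, and the matching of masks is in the spirit of \cite{locatello,brehmer}. The term $I(f,s)$ is not needed. Since the priors have full support, the frames of a single content already fill a dense open set of values of $y$, so two contents cannot share a static code.

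\head{Generic noise} We now describe the densities that must be excluded. A \emph{local flow} is a finite composition of germs of layers \eqref{e:layer} whose context is a scalar $\tau$ near $0$. Its conditioners are smooth germs, with no invertibility requirement. The \emph{velocity} of a smooth family $k_\tau$ of local diffeomorphisms is the vector field $Y=(Dk_0)^{-1}\partial_\tau k_\tau|_{\tau=0}$.

\begin{definition}\label{d:gen}
A smooth positive density $p$ on $\R^m$ is \emph{exceptional} if there exist distinct points $e_1,\dots,e_{2m+1}$, a point $z$, a smooth germ $(\tau,x)\mapsto\varphi_\tau(x)\in\R^m$ at $(0,z)$, and local flows $P_j,Q_j$ such that, for every $j$:
\begin{enumerate}[label=(\roman*),leftmargin=2.4em,topsep=2pt,itemsep=0pt]
\item $P_{j,0}(e_j)=z$;
\item $k_{j,\tau}=Q_{j,\tau}\circ\varphi_\tau\circ P_{j,\tau}$ is defined near $(0,e_j)$, and $Dk_{j,0}(e_j)$ is invertible;
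\item its velocity $Y_j$ satisfies $Y_j(e_j)\ne0$, and $\dv(pY_j)=0$ near $e_j$.
\end{enumerate}
Otherwise $p$ is \emph{generic}.
\end{definition}

The function $\varphi$ is unrestricted, but it is shared by all $j$. The definition depends only on $p$ and on the library.

\begin{proposition}\label{p:gen}
Let $p^0$ be any smooth positive density on $\R^m$, and let $\delta>0$. For $\gamma\in\mathbb N_0^m$, draw $\omega_\gamma$ independently and uniformly from $[-\delta/\gamma!,\delta/\gamma!]$. Then
\begin{equation}\label{e:tilt}
p^\omega(e)\propto p^0(e)\exp\Big(\sum_\gamma\omega_\gamma\tanh(e)^\gamma\Big)
\end{equation}
is almost surely generic, where $\tanh$ acts coordinatewise. The generic densities also contain a dense $G_\delta$ subset of the smooth positive densities, for the topology of $C^\infty$ convergence on compact sets.
\end{proposition}

The proof, in App.~\ref{a:gen}, expands (iii) to order $R$. This gives about $(2m+1)R^m/m!$ independent constraints on $p$. The shared function supplies about $2mR^m/m!$ unknowns. All conditioners together supply only $O(R^{m-1})$, for any fixed depth.

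\head{Dynamic disentanglement} Memory provides the distinct points of Def.~\ref{d:gen}, and the frame encoder provides the shared function.

\begin{proposition}\label{p:dyn}
Assume (M), and let every $p_{t,A}$ be generic. For any candidate satisfying (C1)--(C3), there are diffeomorphisms $a_{t,A}$ from $\R^A$ onto open subsets of full measure of $\R^{\sigma(A)}$ such that, almost surely,
\[
\lambda_t=\big(\sigma(A_t),\,a_{t,A_t}(e_t)\big)\qquad\text{for }t=1,\dots,T.
\]
In particular, the candidate identifies the factors.
\end{proposition}

This is stronger than Def.~\ref{d:id}, because different time steps are not mixed. App.~\ref{a:dyn} gives the proof. It first treats the transitions that depend on the past. These determine the encoder locally, up to flows and one function that does not depend on the context. The same argument, with that function as $\varphi$, then reaches the remaining transitions and the first frame.

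\subsection{Learning Objective}

\head{Shuffle constraint} We use the shuffling idea of \cite{simon} in a reconstruction term. Equip each candidate with a smooth injective decoder $G:\hat\cS\times\R^{n_\lambda}\to\R^{n_x}$. Let $\pi$ be a uniform permutation of $[T]$, independent of the video, and set
\begin{equation}\label{e:loss}
\cL=\alpha\,\mathbb E\sum_{t=1}^T\big\|x_t-G(f_{\pi(t)},y_t)\big\|^2
+\beta\,\mathrm{KL}\Big(\mathbb P_{f_1,\lambda_{1:T}}\,\Big\|\,\mathbb P_{f_1}\otimes\bigotimes_{t=1}^T\nu_t\Big).
\end{equation}

In an unmasked model we drop the index $A$, and write $q_t(z\mid s,u)$ for the density of $d_t$ given $c_t=(s,u)$. Such a model is \emph{time-homogeneous} if $p_t=p_2$ and $h_t((s,u),\cdot)=h_2((s,u_{t-1}),\cdot)$ for all $t\ge2$.

\begin{theorem}\label{t:main}
Let every $p_{t,A}$ be generic, and let $\alpha,\beta>0$. The minimum of $\cL$ over all candidates and decoders is zero.
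\begin{enumerate}[label=(\alph*),leftmargin=2em,topsep=2pt,itemsep=2pt]
\item If (M) holds, every minimizer identifies the factors. For two videos with factors $(s,\epsilon_{1:T})$ and $(s',\epsilon'_{1:T})$, decoding the static code of the first with the dynamic code of the second gives almost surely the video generated by $(s,\epsilon'_{1:T})$.
\item Let the model be unmasked. Suppose that it is time-homogeneous with $n\ge3$, or that $n>T$. Then the following are equivalent:
\begin{enumerate}[label=(\roman*),leftmargin=2.4em,itemsep=0pt]
\item every minimizer identifies the factors;
\item (M) holds;
\item there is no nonempty open set of pairs $(s,z)$ on which all the densities $q_t(z\mid s,u)$ are independent of $u$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{a:main}.

\head{Summary} For generic noise, dependence on the past makes both codes identifiable and makes code swapping exact. No relation between $\alpha$ and $\beta$ is required, and the dynamic dimension is determined by the data.

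\section{Examples and Counterexamples}

\head{Dynamics with memory} Condition (M) holds, with any masks, for the walks $d_{t,A}=d_{t-1,A}+b_A(s)+\Sigma_A(s)e_t$, whose drift and speed depend on the content. It also holds for the unmasked two-frame model
\[
d_2=b(s)+\tanh(d_{1,1})\,v+e_2,\qquad v\ne0.
\]
Here the past enters through one scalar and acts in one direction. For generic noise, Thm.~\ref{t:main} still identifies both $n$-dimensional noise vectors, for every $n$.

\head{Conditioners that read every coordinate} The requirement that each conditioner miss a coordinate cannot be removed.

\begin{proposition}\label{p:width}
Take any model of Sec.~\ref{s:model} with $n\ge2$. Allow the candidate two extra invertible layers of the form $x_i\mapsto x_i+\theta(c,x)$, in which $\theta$ reads all of $x$. Then some candidate with $f_1=s$ and $\cL=0$ fails to identify the factors.
\end{proposition}

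This candidate is invertible and has $I(f_1,\lambda_{1:T})=0$. Hence the conditions of Propositions 1 and 2 of \cite{simon} do not imply Def.~\ref{d:id}. The construction (App.~\ref{a:neg}) is the measure-preserving ambiguity of \cite{hp,nk}, written as two layers.

\head{Dynamics without memory} If memory is absent on an open set, the encoder alone can entangle the codes.

\begin{proposition}\label{p:mem}
Take an unmasked model, with any noise densities, that is time-homogeneous with $n\geq3$ or has $n>T$. If (iii) of Thm.~\ref{t:main}(b) fails, then some candidate with the true architectures and $\cL=0$ fails to identify the factors.
\end{proposition}

This is also proved in App.~\ref{a:neg}.

\head{Exceptional noise} Some densities must be excluded. If $n\ge2$ and $p_{1,[n]}$ is a product density, layers of the second form map it to a standard Gaussian. An affine layer can then rotate the code by an angle that depends on $s$, and (C1)--(C3) still hold. Our theorem is thus complementary to the ICA results \cite{morioka,hizli}, which work with independent coordinates and identify them one by one.

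\head{Limitations} The guarantee concerns exact population minimizers with deterministic encoders. It gives no rate for approximate minimizers. It applies to the loss \eqref{e:loss}, and we make no claim about the ELBO of \cite{simon}. The candidates must be able to fit the data exactly. For this reason the prior is learned, and the library is fixed before the noise densities are drawn and contains the true layers. Necessity of (M) is proved only in the cases of Thm.~\ref{t:main}(b).

\section{Conclusion}

Invariance and independence do not by themselves separate content from motion. We have shown that they do within conditional coupling flows of any depth, when the noise is generic and the dynamics depend on the past. The reason is that the encoder is shared between histories while each conditioner misses a coordinate. Quantitative versions for flows of bounded complexity, and an exact criterion for models with masks, remain open.

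\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{p:static}}\label{a:static}

\head{Invariance} Let $(t,A)$ be active with $t\ge2$. Given $A_t=A$, the triple $(s,d_{t-1},d_t-d_{t-1})$ has full support in $\cS\times\R^n\times\R^A$. By (C2) and continuity, $f(g(s,z))$ is unchanged when $z$ is translated along $\R^A$. These masks cover $[n]$, so $f(g(s,z))=\mu(s)$ for a smooth $\mu$. Put
\[
\psi_s(z)=y(g(s,z)).
\]
By (C1), each $\psi_s$ is an injective immersion.

For $t\ge2$, the codes $(f_1,\lambda_{<t})$ determine $(f_1,y_{<t})$ through \eqref{e:code}, and hence determine $c_t$ by (C1) and (C2). So (C3) implies that $\lambda_t$ is independent of $c_t$ for $t\ge2$.

\head{Masks} Let $t\ge2$ and condition on $c_t$. Given $A_t=A$, the law of $y_t$ is carried by an immersed manifold of dimension $|A|$, and is absolutely continuous for $|A|$-dimensional Hausdorff measure. Given $B_t=B$, it is absolutely continuous on a plane of dimension $|B|$. If $|A|\ne|B|$ these two laws are mutually singular, so the event $\{A_t=A,B_t=B\}$ is null. Thus $|B_t|=|A_t|$ almost surely.

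Fix an active $(t,A)$ with $t\geq2$. By full support and continuity, $\psi_s(z+v)-\psi_s(z)$ has at most $|A|$ nonzero entries for all $s,z$ and $v\in\R^A$. The same is then true of $D\psi_s(z)v$. So the $|A|$-dimensional space $D\psi_s(z)\R^A$ lies in the finite union of the coordinate subspaces of that dimension, and must equal one of them. By continuity and connectedness, that subspace does not depend on $(s,z)$:
\begin{equation}\label{e:sigma}
D\psi_s(z)\,\R^A=\R^{\sigma(A)}.
\end{equation}
Integrating, a move along $\R^A$ changes only the coordinates of $\psi_s$ in $\sigma(A)$. With $\sigma(\emptyset)=\emptyset$, we get $B_t\subseteq\sigma(A_t)$, and equality holds almost surely because the sizes agree. Since $D\psi_s$ is injective, $\sigma$ is injective and preserves inclusions.

The masks of the priors at times $t\ge2$ cover $[n_\lambda]$, so \eqref{e:sigma} shows that $D\psi_s(z)$ is onto. Therefore $n_\lambda=n$, each $\psi_s$ is an open embedding, and \eqref{e:sigma} also holds with $\sigma([n])=[n]$.

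\head{The noise-to-code map} Let $(t,A)$ be active and let $c=(s,u)$. Write $Z(c,e)$ for the state produced by \eqref{e:scm}, and $\hat c=(\mu(s),\psi_s(u_1),\dots,\psi_s(u_{t-1}))$ for the context seen by the candidate. Define the smooth map
\begin{equation}\label{e:k}
k_{t,A}(c,e)=\hat h_{t,\sigma(A)}^{-1}\big(\hat c,\ \psi_s(Z(c,e))_{\sigma(A)}\big).
\end{equation}
By \eqref{e:sigma}, $k_{t,A}(c,\cdot)$ is an injective local diffeomorphism. On $\{A_t=A\}$ we have $\lambda_t=(\sigma(A),k_{t,A}(c_t,e_t))$ almost surely. For $t\ge2$, both $\epsilon_t$ and $\lambda_t$ are independent of $c_t$. Hence
\begin{equation}\label{e:push}
k_{t,A}(c,\cdot)\text{ pushes }p_{t,A}\text{ forward to }\nu_{t,\sigma(A)}
\end{equation}
for almost every $c$. The pushforward is weakly continuous in $c$, so \eqref{e:push} holds for every admissible $c$.

\head{Injectivity} Apply \eqref{e:push} to the constant history $(z,\dots,z)$. Since $\nu_{t,\sigma(A)}$ is positive, $\psi_s(z+\R^A)$ is dense in $\psi_s(z)+\R^{\sigma(A)}$. The closure of $\psi_s(\R^n)$ is therefore invariant under translation along each of these spaces $\R^{\sigma(A)}$, and they span $\R^n$. Thus $\psi_s(\R^n)$ is open and dense for every $s$.

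Any two such sets meet. If $\mu(s)=\mu(s')$, then (C1) forces $s=s'$. If $D\mu(s)v=0$, choose $v'$ with $D_s\psi_s(z)v+D_z\psi_s(z)v'=0$. Then (C1) forces $v=0$. So $\mu$ is an injective immersion.

It follows that $s$ is a measurable function of $f_1$, so $\lambda_1$ is independent of $c_1=s$. Hence \eqref{e:push} holds for $t=1$ as well. \qed

\subsection{Proof of Proposition \ref{p:gen}}\label{a:gen}

Put $N=2m+1$. Fix architectures for $P_1,Q_1,\dots,P_N,Q_N$; there are countably many choices. Let $r$ be the total number of scalar components of their conditioners. Each component is a function of $\tau$ and of at most $m-1$ other variables. For an integer $R$, set
\[
K=N\binom{R+m}{m},\qquad
L=Nm+2m\binom{R+2+m}{m}+2r\binom{R+1+m}{m-1}.
\]
Since $K-L=R^m/m!+O(R^{m-1})$, we can fix $R$ with $K>L$.

\head{Reduction to $L$ unknowns} Suppose that $p$ is exceptional with these architectures. Write $j^R_e$ for the Taylor coefficients at $e$ up to order $R$. By (iii),
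\begin{equation}\label{e:jets}
j^R_{e_j}\big(\dv Y_j+Y_j\cdot\nabla\log p\big)=0,\qquad j=1,\dots,N.
\end{equation}
These are $K$ scalar equations. They involve $k_j$ only through $j^{R+2}_{e_j}k_{j,0}$ and $j^{R+1}_{e_j}\partial_\tau k_{j,\tau}|_{\tau=0}$.

Let $F(\tau,x)$ be $\varphi$ or a conditioner. Replace it by $F_0(x)+\tau F_1(x)$, where $F_0$ and $F_1$ are the Taylor polynomials of degree $R+2$ of $F(0,\cdot)$ and $\partial_\tau F(0,\cdot)$. They are taken at the point where $F$ is evaluated in computing $k_{j,0}(e_j)$. By the chain rule, the jets just listed do not change. By (i), $\varphi$ is evaluated at the same point for all $j$, so one pair of polynomial maps replaces it in all $N$ compositions.

Collect the points $e_j$ and the coefficients of all these polynomials in a vector $\xi$. It has at most $L$ entries. Conversely, any such vector defines compositions $k_j$. Let $\Xi$ be the open set of those $\xi$ for which the $e_j$ are distinct, each $k_j$ is defined at $(0,e_j)$ with $Dk_{j,0}(e_j)$ invertible, and $Y_j(e_j)\ne0$. We no longer impose (i). The jets of $Y_j$ at $e_j$ are smooth functions on $\Xi$.

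Let $\mathcal B$ be the set of densities that satisfy \eqref{e:jets} for some $\xi\in\Xi$. It contains every density that is exceptional with these architectures. Restricting $\xi$ to a compact subset of $\Xi$ gives a closed set of densities, so $\mathcal B$ is an $F_\sigma$. The series in \eqref{e:tilt} and each of its derivatives converge uniformly in $(\omega,e)$. Hence $\omega\mapsto p^\omega$ is continuous for the product topology, and $\{p^\omega\in\mathcal B\}$ is measurable.

\head{The equations are independent} Let $D=N(R+2)$. Fix the $\omega_\gamma$ with $|\gamma|>D$, and let $\eta\in\R^W$ collect the other coefficients. For $p=p^\omega$, the left side of \eqref{e:jets} is a smooth map $\Phi:\Xi\times\R^W\to\R^K$. It is affine in $\eta$, with linear part
\[
\eta\mapsto\big(j^R_{e_j}(Y_j\cdot\nabla\ell_\eta)\big)_{j\le N},\qquad
\ell_\eta(e)=\sum_{|\gamma|\le D}\eta_\gamma\tanh(e)^\gamma .
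\]
This linear map is onto, for two reasons.

First, since $Y_j(e_j)\ne0$, there are local coordinates in which $Y_j=\partial_1$. So every smooth germ at $e_j$ equals $Y_j\cdot\nabla\ell$ for some smooth germ $\ell$, and its $R$-jet depends only on the $(R+1)$-jet of $\ell$.

Second, polynomials of degree at most $D$ realize arbitrary $(R+1)$-jets at $N$ distinct points. To treat one point, choose for each other point an affine function that vanishes there but not at the chosen point. Multiply their $(R+2)$-th powers together, and then by a suitable polynomial of degree at most $R+1$. This gives any prescribed jet at the chosen point and zero jets at the others. Since $\tanh$ is a diffeomorphism onto a cube, the functions $\ell_\eta$ also realize arbitrary $(R+1)$-jets at $e_1,\dots,e_N$.

\head{Conclusion} The map $\Phi$ is a submersion. So $\Phi^{-1}(0)$ is empty or a manifold of dimension at most $L+W-K<W$, and its projection to $\R^W$ is Lebesgue null. By Fubini's theorem, $\Pr(p^\omega\in\mathcal B)=0$. A countable union over the architectures proves the first claim.

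The complement of the union of the sets $\mathcal B$ is a $G_\delta$ of generic densities. It is dense because $p^\omega\to p^0$ as $\delta\to0$, uniformly in $\omega$. \qed

\subsection{Proof of Proposition \ref{p:dyn}}\label{a:dyn}

\begin{lemma}\label{l:cont}
Let $k_\tau$ be a smooth family of injective local diffeomorphisms of $\R^m$ that all push a smooth density $p$ to the same law $\nu$. Then its velocity satisfies $\dv(pY)=0$.
\end{lemma}

\begin{proof}
The image of $k_0$ is open. So on a small ball around any point, $\phi_\tau=k_0^{-1}\circ k_\tau$ is defined for small $\tau$. It satisfies $\phi_0=\mathrm{id}$ and $\partial_\tau\phi_\tau|_{\tau=0}=Y$. For a Borel set $E$ in the ball, injectivity gives $\int_Ep=\nu(k_\tau E)=\int_{\phi_\tau E}p$. Hence $(p\circ\phi_\tau)\det D\phi_\tau=p$. Differentiate at $\tau=0$. \qed
\end{proof}

By \eqref{e:push}, the lemma applies to $k_{t,A}(c+\tau v,\cdot)$ for every history space $U$, every $c\in\cS\times U$ and every $v\in\R^{n_s}\times U$. We will show that $\partial_vk_{t,A}$ vanishes. When a pair $(t,A)$ is fixed, we write $h,\hat h,k$ for $h_{t,A},\hat h_{t,\sigma(A)},k_{t,A}$. The class of flows is unchanged by relabeling coordinates, so we may identify $\R^{\sigma(A)}$ with $\R^A$.

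\head{Step 1, transitions that depend on the past} Fix an active $(t,A)$ with $t\ge2$, and a history space $U$. Let $(c,e)\in(\cS\times U)\times\R^A$ and put $z=Z(c,e)$. Call $(c,e)$ \emph{sensitive} if there is a direction $w\in\{0\}\times U$, whose last state vanishes off $A$, such that
\begin{equation}\label{e:sens}
\frac{d}{d\rho}\Big|_{\rho=0}h^{-1}(c+\rho w,z_A)\ne0.
\end{equation}
The sensitive points form an open set. We claim that $\partial_vk(c,e)=0$ at every sensitive point, for all $v\in\R^{n_s}\times U$.

Suppose not. Choose distinct numbers $\rho_j$ close to $0$, for $j\le2|A|+1$, and put
\[
c_j=c+\rho_jw,\qquad e_j=h^{-1}(c_j,z_A).
\]
The $e_j$ are distinct by \eqref{e:sens}, and $\partial_vk(c_j,e_j)\ne0$ by continuity. By the choice of $w$, the contexts $c_j+\tau v$ share their static part $s(\tau)$. They also share the part $b(\tau)$ of their last state that lies off $A$. Therefore \eqref{e:k} reads
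\[
k(c_j+\tau v,\cdot)=Q_{j,\tau}\circ\varphi_\tau\circ P_{j,\tau},\qquad
\varphi_\tau(x)=\psi_{s(\tau)}\big(x,b(\tau)\big)_{\sigma(A)}.
\]
Here $P_{j,\tau}=h(c_j+\tau v,\cdot)$, and $Q_{j,\tau}$ is $\hat h^{-1}$ at the corresponding context of the candidate. Both are local flows, $\varphi$ does not depend on $j$, and $P_{j,0}(e_j)=z_A$. With Lemma~\ref{l:cont}, all conditions of Def.~\ref{d:gen} hold. So $p_{t,A}$ is exceptional, a contradiction.

Consequently, every sensitive point has a product neighborhood in $(\cS\times U)\times\R^A$ on which
\begin{equation}\label{e:anchor}
k(\tilde c,\tilde e)=a(\tilde e)
\end{equation}
for a smooth map $a$.

\head{Step 2, transfer to the other transitions} Let $(t',A')$ be any active pair, possibly with $t'=1$. Denote its maps by $h',\hat h',k',Z'$, and fix one of its history spaces $U'$. Choose a minimal mask $A\subseteq A'$ as in (M). Take $c'=(s,u')\in\cS\times U'$ and $e'\in\R^{A'}$ such that $z=Z'(c',e')$ satisfies $(s,z)\in\cM_A$. We claim that $\partial_vk'(c',e')=0$ for all $v\in\R^{n_s}\times U'$.

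Let $t$ be a time that witnesses $(s,z)\in\cM_A$. The admissible histories with $u_{t-1,A^c}=z_{A^c}$ form a finite union of affine spaces, which all contain $(z,\dots,z)$. A function that is not constant on the union is not constant on one of them. So, for some history space $U$ at time $t$, there is a sensitive point $(c,e)$ with static part $s$ and $Z(c,e)=z$. Let $w$ be its direction, and let $a$ be as in \eqref{e:anchor}. Differentiating the identity $h(c+\rho w,h^{-1}(c+\rho w,z_A))=z_A$ and using \eqref{e:sens} gives $\partial_wh(c,e)\ne0$.

Suppose that $\partial_vk'(c',e')\ne0$. Put $C=A'\setminus A$. Choose distinct $\rho_j$ close to $0$, for $j\le2|A'|+1$, and set
\[
x^j=\big(h(c+\rho_jw,e),z_C\big)\in\R^{A'},\qquad e'_j=h'^{-1}(c',x^j).
\]
If the $\rho_j$ are small enough, the $e'_j$ are distinct, $\partial_vk'(c',e'_j)\ne0$, and \eqref{e:anchor} holds near each $(c+\rho_jw,e)$.

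Let $s(\tau)$ be the static part of $c'+\tau v$. For $x\in\R^{A'}$, let $\zeta(\tau,x)\in\R^n$ equal $x$ on $A'$, and equal the last state of $c'+\tau v$ off $A'$. If $t'=1$, this means $\zeta(\tau,x)=x$. Define a context $c_j(\tau,x_C)$ from $c+\rho_jw$ by replacing $s$ with $s(\tau)$ and adding the vector
\[
\zeta\big(\tau,(z_A,x_C)\big)-z
\]
to every state of the history. This context lies in $\cS\times U$, because $U$ contains the constant histories. It equals $c+\rho_jw$ at $(\tau,x_C)=(0,z_C)$, and its last state agrees with $\zeta(\tau,x)$ off $A$. So for $(\tau,x)$ near $(0,x^j)$, equations \eqref{e:k} and \eqref{e:anchor} give
\begin{equation}\label{e:transfer}
\psi_{s(\tau)}(\zeta(\tau,x))_{\sigma(A)}
=\hat h\Big(\hat c_j(\tau,x_C),\ a\big(h^{-1}(c_j(\tau,x_C),x_A)\big)\Big).
\end{equation}
By \eqref{e:sigma}, the coordinates of $\psi_{s(\tau)}(\zeta(\tau,x))$ in $\sigma(A')\setminus\sigma(A)$ do not depend on $x_A$. Call them $\chi(\tau,x_C)$. Identify $\sigma(A')$ with $A'$ so that $\sigma(A)$ corresponds to $A$, and define
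\begin{align*}
F_{j,\tau}(x)&=\big(h^{-1}(c_j(\tau,x_C),x_A),\ x_C\big),\\
\hat F_{j,\tau}(x)&=\big(\hat h(\hat c_j(\tau,x_C),x_A),\ \chi(\tau,x_C)\big).
\end{align*}
Both are local flows on $\R^{A'}$. Indeed, a layer on $\R^A$ whose context depends on $x_C$ is a layer on $\R^{A'}$, with $I\cup C$ in place of $I$ and the same $J$. The map $\chi$, applied last, is a layer of the second form with $J=A$.

Write $h'_\tau$ and $\hat h'_\tau$ for the two flows along the context $c'+\tau v$. By \eqref{e:transfer}, near $(0,e'_j)$,
\[
k'(c'+\tau v,\cdot)=\big((\hat h'_\tau)^{-1}\circ\hat F_{j,\tau}\big)\circ(a\times\mathrm{id}_C)\circ\big(F_{j,\tau}\circ h'_\tau\big).
\]
The middle map does not depend on $j$. At $\tau=0$, the right factor sends every $e'_j$ to the same point $(e,z_C)$. With Lemma~\ref{l:cont}, this makes $p_{t',A'}$ exceptional. The contradiction proves the claim.

\head{Step 3, from local to global} The map $(c',e')\mapsto(s,Z'(c',e'))$ is open. It is the diffeomorphism $(c',e')\mapsto(c',h'(c',e'))$ followed by the restriction of a linear surjection to an open set. By (M), the points treated in Step 2 are therefore dense, and $\partial_vk'=0$ everywhere on $(\cS\times U')\times\R^{A'}$.

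The sets $\cS\times U'$ are connected and share the constant histories. Hence
\begin{equation}\label{e:final}
k_{t',A'}(c',e')=a_{t',A'}(e')
\end{equation}
for every admissible $c'$ and every $e'$. The map $a_{t',A'}$ is an injective local diffeomorphism, and its image has full measure by \eqref{e:push}. Since $\sigma$ and $\mu$ are injective, Def.~\ref{d:id} holds. \qed

\subsection{Proofs of Propositions \ref{p:width} and \ref{p:mem}}\label{a:neg}

The \emph{true candidate} has $(f,y)=g^{-1}$, $G=g$, $\hat h=h$, and the laws of the $\epsilon_t$ as priors. It satisfies $\lambda_t=\epsilon_t$ almost surely, so its loss is zero.

Both proofs modify it and use the following observation. Suppose that the vector part of $\lambda_1$ is $\phi_s(e_1)$, where $\phi$ is continuous, $\phi_s=\mathrm{id}$ on a nonempty open set of $s$, and $\phi_s\ne\mathrm{id}$ for some $s$. Then Def.~\ref{d:id} fails. Indeed, if $\phi_s(e_1)$ were a function of $\epsilon_{1:T}$, independence from $s$ would force that function to equal $e_1$ almost surely. Continuity and full support would then give $\phi_s=\mathrm{id}$ for all $s$.

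\head{Proposition \ref{p:width}} Write $p=p_{1,[n]}$. Take a nonzero smooth function $b(s,e)$ with compact support in $\cS\times\R^n$, and put
\[
V=p^{-1}\,(\partial_{e_2}b,\,-\partial_{e_1}b,\,0,\dots,0).
\]
Then $V\not\equiv0$ and $\dv_e(pV)=0$. Let $\phi_s$ be the flow of $V(s,\cdot)$ for a small positive time. It preserves $p$ and satisfies the hypotheses of the observation. Replace the vector $e_1$ in the first code of the true candidate by $\phi_s(e_1)$. The loss remains zero, and identification fails.

It remains to write $\phi_s$ as two layers. It moves only the first two coordinates, is $C^1$-close to the identity, and equals the identity outside a compact set. So $\phi^1_s(e)=(\phi_s(e)_1,e_2,\dots,e_n)$ is a diffeomorphism that moves only the first coordinate, and $\phi_s\circ(\phi^1_s)^{-1}$ moves only the second. These two maps and their inverses have the required form. \qed

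\head{Proposition \ref{p:mem}} Let $O$ be a nonempty open set on which $q_t(z\mid s,u)=q_t(s,z)$ for all $t$. Under either hypothesis, there are at most $n-2$ distinct ratios $q_t/q_1$ with $t\ge2$ on $O$. All gradients below are taken in $z$.

Shrink $O$ around a point where the gradients of these ratios have maximal rank. Select ratios whose gradients form a basis of their span, and add linear functions if needed. This gives smooth functions $\varrho_1,\dots,\varrho_{n-2}$ on $O$ with independent gradients, whose span contains every $\nabla(q_t/q_1)$. Choose a smooth $b$ with compact support in $O$ whose gradient leaves this span somewhere. Define $V$ on $O$ by
\[
q_1V\cdot v=\det(v,\nabla b,\nabla\varrho_1,\dots,\nabla\varrho_{n-2})\qquad\text{for all }v\in\R^n,
\]
and extend it by zero. Then $V\not\equiv0$. The field $q_1V$ is divergence-free, since it corresponds to the closed form $db\wedge d\varrho_1\wedge\dots\wedge d\varrho_{n-2}$. Also $V\cdot\nabla(q_t/q_1)=0$, so $\dv(q_tV)=0$ for every $t$. Thus the flow $\psi_s$ of $V(s,\cdot)$ for a small positive time preserves every density $q_t(\cdot\mid s,u)$.

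Take $f=s$, $y=\psi_s(d)$, $G(s,y)=g(s,\psi_s^{-1}(y))$, the true priors, and
\[
\hat h_t\big((s,y_{<t}),\cdot\big)=h_t\big((s,\psi_s^{-1}(y_1),\dots,\psi_s^{-1}(y_{t-1})),\cdot\big).
\]
Only the conditioners of the flows have changed. Given $c_t$, the variables $y_t$ and $d_t$ have the same law, so $\lambda_t$ has law $\nu_t$. Since $(f_1,\lambda_{<t})$ is a function of $c_t$, (C3) holds. The reconstruction term vanishes too, so $\cL=0$. The observation applies to $\phi_s=h_1^{-1}(s,\cdot)\circ\psi_s\circ h_1(s,\cdot)$. \qed

\subsection{Proof of Theorem \ref{t:main}}\label{a:main}

The loss is nonnegative and vanishes at the true candidate. At any minimizer both terms are therefore zero. The second term gives (C3). The identity permutation has positive probability, so $G\circ(f,y)$ is the identity on $\mathcal X$ by continuity and full support. This gives (C1). The other permutations and the injectivity of $G$ give (C2).

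(a) Identification follows from Props.~\ref{p:static} and \ref{p:dyn}. Let $d^*_{1:T}$ be the states generated by $(s,\epsilon'_{1:T})$; their histories are admissible. Run the flows of the candidate forward from $\mu(s)$ and $\lambda'_t=(\sigma(A'_t),a_{t,A'_t}(e'_t))$. By \eqref{e:sigma}, \eqref{e:k} and \eqref{e:final}, induction on $t$ shows that the result is $y_t=\psi_s(d^*_t)$. Decoding gives $G(\mu(s),\psi_s(d_t^*))=g(s,d^*_t)$.

(b) Part (a) gives (ii)$\Rightarrow$(i), and Prop.~\ref{p:mem} gives (i)$\Rightarrow$(iii). If (ii) fails, there is a nonempty open set of $(s,z)$ on which no $h_t^{-1}((s,u),z)$ depends on $u$. On that set,
\[
q_t(z\mid s,u)=p_t\big(h_t^{-1}((s,u),z)\big)\,\big|\det D_zh_t^{-1}((s,u),z)\big|
\]
does not depend on $u$ either, so (iii) fails. \qed

\begin{thebibliography}{99}

\bibitem{braun} Braun, M., Daoud, A., Pe\~na, J.M.: Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948 (2026)

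\bibitem{brehmer} Brehmer, J., de Haan, P., Lippe, P., Cohen, T.: Weakly supervised causal representation learning. In: NeurIPS (2022)

\bibitem{chen} Chen, Y., Du, D.: Exogenous isomorphism for counterfactual identifiability. arXiv:2505.02212 (2025)

\bibitem{ribeiro} De Sousa Ribeiro, F., Santhirasekaram, A., Glocker, B.: Counterfactual identifiability via dynamic optimal transport. arXiv:2510.08294 (2025)

\bibitem{dinh} Dinh, L., Sohl-Dickstein, J., Bengio, S.: Density estimation using Real NVP. In: ICLR (2017)

\bibitem{stady} Fundel, F., Ressler-Antal, T., Ben Alaya, M., Baumann, S.A., Ommer, B.: StaDy: Factorizing the world into static and dynamic via likelihood matching. arXiv:2612.07632 (2026)

\bibitem{gg} Golubitsky, M., Guillemin, V.: Stable Mappings and Their Singularities. Springer (1973)

\bibitem{hilbert} Hilbert, D.: Mathematical problems. Bull. Amer. Math. Soc. \textbf{8}, 437--479 (1902)

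\bibitem{hizli} H{\i}zl{\i}, \c{C}., Y{\i}ld{\i}z, \c{C}., Bethge, M., John, S.T., Marttinen, P.: Identifying latent state transition in non-linear dynamical systems. arXiv:2406.03337 (2024)

\bibitem{hoyer} Hoyer, P.O., Janzing, D., Mooij, J.M., Peters, J., Sch\"olkopf, B.: Nonlinear causal discovery with additive noise models. In: NeurIPS (2008)

\bibitem{hp} Hyv\"arinen, A., Pajunen, P.: Nonlinear independent component analysis: Existence and uniqueness results. Neural Networks \textbf{12}(3), 429--439 (1999)

\bibitem{vk} von K\"ugelgen, J., Sharma, Y., Gresele, L., Brendel, W., Sch\"olkopf, B., Besserve, M., Locatello, F.: Self-supervised learning with data augmentations provably isolates content from style. In: NeurIPS (2021)

\bibitem{li} Li, Y., Mandt, S.: Disentangled sequential autoencoder. In: ICML (2018)

\bibitem{locatello} Locatello, F., Poole, B., R\"atsch, G., Sch\"olkopf, B., Bachem, O., Tschannen, M.: Weakly-supervised disentanglement without compromises. In: ICML (2020)

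\bibitem{lyu} Lyu, Q., Fu, X., Wang, W., Lu, S.: Understanding latent correlation-based multiview learning and self-supervision: An identifiability perspective. In: ICLR (2022)

\bibitem{morioka} Morioka, H., H\"alv\"a, H., Hyv\"arinen, A.: Independent innovation analysis for nonlinear vector autoregressive process. In: AISTATS (2021)

\bibitem{nas} Nasr-Esfahany, A., Alizadeh, M., Shah, D.: Counterfactual identifiability of bijective causal models. In: ICML (2023)

\bibitem{nk} Nasr-Esfahany, A., Kiciman, E.: Counterfactual (non-)identifiability of learned structural causal models. arXiv:2301.09031 (2023)

\bibitem{maf} Papamakarios, G., Pavlakou, T., Murray, I.: Masked autoregressive flow for density estimation. In: NeurIPS (2017)

\bibitem{simon} Simon, M.C., Frossard, P., De Vleeschouwer, C.: Sequential representation learning via static-dynamic conditional disentanglement. In: ECCV (2024). arXiv:2408.05599

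\bibitem{simon26} Simon, M.C., Frossard, P., De Vleeschouwer, C.: Unsupervised disentanglement without compromises: How functional orthogonality enforces identifiability. arXiv:2606.21385 (2026)

\bibitem{tan} Tan, P., Chen, J., Du, D.: Counterfactual identifiability beyond global monotonicity: Non-monotone triangular structural causal models. arXiv:2605.04413 (2026)

\bibitem{teshima} Teshima, T., Ishikawa, I., Tojo, K., Oono, K., Ikeda, M., Sugiyama, M.: Coupling-based invertible neural networks are universal diffeomorphism approximators. In: NeurIPS (2020)

\bibitem{timilsina} Timilsina, S., Nguyen, H.S., Shrestha, S., Fu, X.: Content-style identification via differential independence. arXiv:2605.17827 (2026)

\bibitem{yao} Yao, W., Chen, G., Zhang, K.: Temporally disentangled representation learning. In: NeurIPS (2022)

\end{thebibliography}

\end{document}
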